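# Bounding the directed information that flows against a traveling wave in neural spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed information between motor cortical neurons has been reported to line up with waves in the local field potential. This paper asks whether it has to. We consider two unconnected neurons that follow point process generalized linear models with bounded parameters and nonzero gains. Both receive the same bounded stationary signal, the downstream neuron at least one time bin later. The signal is otherwise arbitrary. We study the worst-case ratio of the directed information against the wave to the directed information along it. Three results are proved: (a) up to constants that depend only on the parameter bounds, the ratio equals $1+(\beta_X-\beta_Y)^2/\Delta$, where $\beta_X,\beta_Y$ are the gains and $\Delta$ is the bin width; (b) for equal gains and no spike history terms, it is exactly the largest odds ratio between the two spike probabilities, which tends to the ratio of firing rates as $\Delta\to0$; and (c) after causal conditioning on a third neuron, no bound holds uniformly over waves and delays, even for identical neurons.

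**Keywords** Directed information; Traveling waves; Common input; Point processes

## 1 Introduction

An electrode array records both the spikes of individual neurons and the field potential around them. In motor cortex, this potential contains waves that travel across the array (Rubino et al. 2006). Quinn et al. (2011) estimated the directed information between 37 neurons in this area. They found that the resulting arrows had a dominant orientation, and suggested that it reflects such waves. They also showed that a common input can create arrows between unconnected neurons, which they called cascading influences.

A traveling wave is a common input that arrives with a delay. This raises a question. *If neurons respond only to the wave, must their directed information point the way the wave travels?*

For identical neurons it must, by symmetry. Real neurons differ in firing rate, gain and refractoriness. A downstream neuron that reads the wave well can then help to predict an upstream neuron that reads it poorly. Since the wave may have arbitrarily long memory, it is not evident that this backward flow is limited by the forward flow at all.

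This paper shows that it is, for the generalized linear model (GLM) of Quinn et al. with bounded parameters and nonzero gains. We determine the order of the worst-case ratio over all bounded stationary waves. We also find its exact value for neurons with equal gains and no history terms. The results concern true information rates, not their estimates.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the model. Section 5 proves the upper bound. Section 6 constructs waves that attain it and finds the exact constant. Section 7 shows that causal conditioning removes the guarantee.

## 2 Definitions and notations

– Logarithms are natural. We write $X_i^j\triangleq(X_i,\dots,X_j)$ and $X^n\triangleq X_1^n$. The infinite past is $X_{<t}$, and $Z_{\setminus t}$ is $Z^n$ without its $t$th entry.

– For jointly stationary binary processes, the directed information rate is (Kramer 1998)
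$$\mathcal I(X\to Y)\triangleq\lim_{n\to\infty}\frac1n\sum_{t=1}^nI(X^t;Y_t|Y^{t-1})=I(X_{\le0};Y_0|Y_{<0}).\tag{1}$$
The causally conditioned rate $\mathcal I(X\to Y\|W)$ also conditions on $W_{\le0}$. The normalized rate is Eq. (1) divided by the entropy rate of $Y$.

– The relations $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the bound $L$ in Assumption 3.

– The divergence between two Bernoulli laws satisfies
$$\frac{(p-q)^2}{2\max(p,q)}\le d(p\|q)\le\frac{(p-q)^2}{q(1-q)}.\tag{2}$$
Let $\mathcal G\subseteq\mathcal H$ be $\sigma$-algebras, and let $\xi$ be a bit for which $P(\xi=1|\mathcal H)$ is $\asymp\Delta$ and at most $1/2$. Then Eq. (2) gives
$$I(\xi;\mathcal H|\mathcal G)\asymp\Delta^{-1}\,\mathrm E\big(P(\xi=1|\mathcal H)-P(\xi=1|\mathcal G)\big)^2.\tag{3}$$

– The dual total correlation (Han 1978) is
$$\mathrm{DTC}(Z^n)\triangleq H(Z^n)-\sum_tH(Z_t|Z_{\setminus t})=\sum_tI(Z_t;Z_{t+1}^n|Z^{t-1}).$$

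## 3 Previous approaches to spurious directionality

### 3.1 Granger causality with unequal noise

Measurement noise can create or reverse Granger causality (Nalatore et al. 2007; Vinck et al. 2015). In particular, the cleaner of two recordings can appear to drive the noisier one (Bastos and Schoffelen 2016). Time reversal has been analyzed as a control (Winkler et al. 2016). These studies rest on linear models and simulations.

### 3.2 Information measures and graphical criteria

Smirnov (2013) gave examples of spurious transfer entropy caused by hidden variables and noise. Graphical criteria identify the flows that a hidden common cause can make nonzero (Mogensen 2020), but do not compare their sizes. Tsur et al. (2026) survey the theory of directed information. We know of no earlier bound on the ratio of the two flows between spiking neurons that holds for every stationary common input.

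### 3.3 Tools used here

We use the equivalence between Granger's and Sims's formulations of causality (Sims 1972), the thinning of point processes (Ogata 1981), and the comparison of channels (Körner and Marton 1977). Lemma 4 builds on Austin (2020), who showed that a law with small dual total correlation is a mixture, carrying little information, of nearly independent laws. The idea of conditioning on a subset of the coordinates is taken from that work. We add a resampling step to obtain a summary whose information and squared prediction error are both linear in the dual total correlation.

## 4 Directed information between neurons driven by a wave

### 4.1 Motivation and setup

– **Assumption 1: The wave $S=(S_t:t\in\mathbb Z)$ is stationary, with values in $[-1,1]$.**

It need not be Gaussian, Markov or periodic.

– **Assumption 2: Given $S$, the neurons are independent, and a neuron with delay $\tau$ obeys**
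$$P(X_t=1|S,X_{<t})=\Delta\exp\Big(\alpha_0+\sum_{j=1}^J\alpha_jX_{t-j}+\beta S_{t-\tau}\Big).\tag{4}$$

Thus the wave keeps its shape as it travels, and the neurons do not act on each other. Each neuron has its own parameters. We call $\beta$ its *gain*, and call the neuron *history-free* if $J=0$.

– **Assumption 3: Each neuron has $\sum_{j\ge0}|\alpha_j|\le L$ and $1/L\le|\beta|\le L$, and the right side of Eq. (4) never exceeds $1/2$.**

Spikes can be generated by comparing Eq. (4) with independent uniform variables. Any $J$ consecutive uniforms above $1/2$ erase the history, so there is a unique jointly stationary version.

Let $X$ be the upstream train, with delay 0. Let the downstream train be $\tilde Y_t=Y_{t-\tau}$, where $\tau\ge1$ is an integer and $Y$ is the same neuron's train at delay 0. By Eq. (1), the forward and backward flows are
$$\mathcal F\triangleq\mathcal I(X\to\tilde Y)=I(X_{\le\tau};Y_0|Y_{<0}),\qquad \mathcal B\triangleq\mathcal I(\tilde Y\to X)=I(Y_{\le-\tau};X_0|X_{<0}).\tag{5}$$

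**Definition 1** The *reversal factor* $K_\tau$ of the two neurons is the least constant such that $\mathcal B\le K_\tau\mathcal F$ for every wave satisfying Assumption 1.

Throughout, $\kappa\triangleq|\beta_X-\beta_Y|$ and $\Gamma\triangleq1+\kappa^2/\Delta$.

### 4.2 Example: identical or randomly drawn neurons

**Proposition 1** *Let Assumptions 1–3 hold. If the neurons have the same parameters, then $\mathcal B\le\mathcal F$. If their parameters are drawn independently from one distribution, then $\mathcal F$ stochastically dominates $\mathcal B$. The same holds for the normalized rates.*

*Proof* By Eq. (5), $\mathcal F\ge I(X_{<0};Y_0|Y_{<0})$ and $\mathcal B\le I(Y_{<0};X_0|X_{<0})$. Exchanging the two parameter vectors exchanges the right sides, and also the two entropy rates. ∎

So if cell properties are unrelated to position, at least as many arrows are expected along the wave as against it, at any detection threshold. Symmetry says nothing about a given unequal pair, to which we now turn.

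### 4.3 Reduction to finite blocks

A *block* consists of any law for $S^n$ on $[-1,1]^n$, together with fixed initial spike histories. Both neurons are run at delay 0. Their spike probabilities are
$$\Delta a_tf(S_t)\quad\text{and}\quad\Delta b_tg(S_t),\qquad f(s)=e^{\beta_Xs},\quad g(s)=e^{\beta_Ys},$$
where $a_t,b_t\in[e^{-L},e^L]$ are functions of $X^{t-1}$ and $Y^{t-1}$ respectively.

Put $V_t=(X^{t-1},Y^{t-1})$. Sum the array $I(X_u;Y_t|X^{u-1},Y^{t-1})$ over $u\le t$ and over $u>t$, in each case by rows and by columns. This gives
$$F_n\triangleq\sum_tI(X^t;Y_t|Y^{t-1})=\sum_tI(X_t;Y_t^n|V_t),\tag{6}$$
$$B_n\triangleq\sum_tI(Y^{t-1};X_t|X^{t-1})=\sum_tI(Y_t;X_{t+1}^n|V_t,X_t),\tag{7}$$
and $F_n+B_n=I(X^n;Y^n)$.

Call a block *spaced* if $S_t=0$ outside a fixed set of *active* bins, and each active bin is followed within the block by $\tau$ inactive ones. Inactive bins contribute zero to all four sums above.

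**Lemma 1** *(a) If $B_n\le KF_n$ for every block, then $K_\tau\le K$. (b) If some spaced law of $S^n$ gives $B_n>0$ and $B_n\ge kF_n$ for all initial histories, then $K_\tau\ge k$.*

Appendix A contains the proof.

## 5 An upper bound on the backward flow

The argument has three parts. When the forward flow is small, $Y$ alone predicts the wave almost as well as the pair does. Its predictions can then be recovered from a summary that carries little information. Once that summary is given, $Y$ has little more to say about $X$.

### 5.1 Removing the spike history

Fix a block. Mark each spike $Y_t=1$ with probability $e^{-L}/b_t$, using a fresh coin, and let $Z_t$ indicate a marked spike. Put $\bar Y_t=(Y_t,Z_t)$. Then
$$P(Z_t=1|S^n,X^n,\bar Y^{t-1})=\Delta e^{-L}g(S_t).$$
Given $S^n$, the bits $Z_t$ are therefore independent, and $Z_{t+1}^n$ is independent of $(X^n,\bar Y^t)$.

Replacing $Y$ by $\bar Y$ changes neither $F_n$ nor $B_n$, and Eqs. (6) and (7) remain valid. In this section $V_t$ denotes $(X^{t-1},\bar Y^{t-1})$. Every conditional spike probability used below is an average of model probabilities, so Eq. (3) applies to it.

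### 5.2 Comparing the two neurons in one bin

Let $\phi(u)=u^{\beta_X/\beta_Y}$, so that $f=\phi\circ g$. On the range of $g$ we have $|\phi'|\asymp1$ and $|\phi''|\asymp\kappa$. At time $t$, write $f_{\mathcal H}=\mathrm E[f(S_t)|\mathcal H]$ and $g_{\mathcal H}=\mathrm E[g(S_t)|\mathcal H]$.

**Lemma 2** *For $\mathcal H=V_t$ or $\mathcal H=(V_t,Z_{t+1}^n)$,*
$$\Delta\,\mathrm E\big(f_{\mathcal H}-\phi(g_{\mathcal H})\big)^2\lesssim(\kappa^2/\Delta)\,I(X_t;Y_t|\mathcal H).$$

*Proof* Let $v$ be the conditional variance of $g(S_t)$, and $c$ the conditional covariance of $f(S_t)$ and $g(S_t)$. Taylor's theorem gives $|f_{\mathcal H}-\phi(g_{\mathcal H})|\lesssim\kappa v$. If $G,G'$ are conditionally independent copies of $g(S_t)$, then
$$2c=\mathrm E[(\phi(G)-\phi(G'))(G-G')|\mathcal H].$$
Since $\phi$ is monotone with $|\phi'|\asymp1$, this gives $|c|\gtrsim v$.

Given $\mathcal H$, the probability that both neurons spike differs from the product of the marginals by $\Delta^2a_tb_tc$. Both numbers are $\asymp\Delta^2$. Data processing and Eq. (2) give the lower bound in
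$$I(X_t;Y_t|\mathcal H)\asymp\Delta^2\,\mathrm Ec^2,\tag{8}$$
and the $\chi^2$ bound on divergence gives the upper bound. The lemma follows. ∎

### 5.3 The forward flow controls the marked train

Define $p_t=P(Z_t=1|\bar Y^{t-1})$ and $\pi_t=P(Z_t=1|Z_{\setminus t})$.

**Lemma 3** *$\mathrm{DTC}(Z^n)\lesssim\Gamma F_n$ and $\sum_t\mathrm E(p_t-\pi_t)^2\lesssim\Delta\Gamma F_n$.*

*Proof* Let $Q=\sum_tI(\bar Y_t;Z_{t+1}^n|\bar Y^{t-1})$. We first show that $Q\lesssim\Gamma F_n$. The marking coin at time $t$ affects nothing later, so the $t$th term of $Q$ is at most
$$I(X^{t-1};Y_t|\bar Y^{t-1})+I(Y_t;Z_{t+1}^n|V_t).$$
The first of these sums to at most $F_n$.

For the second, take $\mathcal G=V_t$ and $\mathcal H=(V_t,Z_{t+1}^n)$. Use Eq. (3), the least-squares property of conditional expectation, and Lemma 2:
$$\begin{aligned}I(Y_t;Z_{t+1}^n|V_t)&\lesssim\Delta\,\mathrm E(g_{\mathcal H}-g_{\mathcal G})^2\le\Delta\,\mathrm E\big(g_{\mathcal H}-\phi^{-1}(f_{\mathcal G})\big)^2\\&\lesssim\Delta\,\mathrm E\big(\phi(g_{\mathcal H})-f_{\mathcal H}\big)^2+\Delta\,\mathrm E(f_{\mathcal H}-f_{\mathcal G})^2\\&\lesssim(\kappa^2/\Delta)\,I(X_t;Y_t|\mathcal H)+I(X_t;Z_{t+1}^n|V_t)\\&\le\Gamma\,I(X_t;\bar Y_t^n|V_t).\end{aligned}$$
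By Eq. (6), the last line sums to $\Gamma F_n$.

Next we rewrite $Q$. By the chain rule,
$$Q=\sum_tI(Z_t;Z_{t+1}^n|\bar Y^{t-1})+\sum_{t<u}I(Y_t;Z_u|Y^{t-1},Z^{u-1}).$$
The double sum equals $\sum_uI(Y^{u-1};Z_u|Z^{u-1})$. Hence
$$Q=\sum_t\big[H(Z_t|Z^{t-1})-H(Z_t|Y^{t-1},Z_{\setminus t})\big].\tag{9}$$
In particular, $\mathrm{DTC}(Z^n)\le Q$.

Both $\bar Y^{t-1}$ and $Z_{\setminus t}$ lie between the two conditionings in Eq. (9). By Eq. (3), the mean squared distance from either $p_t$ or $\pi_t$ to $P(Z_t=1|Y^{t-1},Z_{\setminus t})$ is $\lesssim\Delta$ times the $t$th term of Eq. (9). Summing proves the second claim. ∎

### 5.4 Summarizing the predictions

**Lemma 4** *Let $Z^n$ be any binary vector such that every $\pi_t=P(Z_t=1|Z_{\setminus t})$ takes values in $[\delta_0,\delta]$. There is a randomized function $D$ of $Z^n$, and there are functions $q_t(D)\in[\delta_0,\delta]$, such that*
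$$I(Z^n;D)\le2\,\mathrm{DTC}(Z^n),\qquad\sum_t\mathrm E(\pi_t-q_t(D))^2\le36\,\delta\,\mathrm{DTC}(Z^n).$$

Appendix B contains the proof.

**Theorem 1** *Under Assumptions 1–3, $K_\tau\lesssim1+\kappa^2/\Delta$ for every $\tau\ge1$.*

*Proof* Apply Lemma 4 to the marked train, taking $[\delta_0,\delta]$ to be the range of $\Delta e^{-L}g$. By Lemma 3,
$$I(X^n,\bar Y^n;D)=I(Z^n;D)\lesssim\Gamma F_n,\qquad\sum_t\mathrm E(p_t-q_t)^2\lesssim\Delta\Gamma F_n.\tag{10}$$
Since $B_n=H(X^n)-\sum_tH(X_t|V_t)$,
$$B_n\le I(X^n;D)+\sum_t\big[H(X_t|X^{t-1},D)-H(X_t|V_t,D)\big].$$

Predict $X_t$ from $(X^{t-1},D)$ by $r_t=\Delta a_t\,\phi(e^Lq_t/\Delta)$. This number is $\asymp\Delta$ and at most $1/2$. Entropy is at most cross entropy, so by Eq. (2) the $t$th bracket is
$$\lesssim\Delta^{-1}\,\mathrm E\big(P(X_t=1|V_t,D)-r_t\big)^2.$$
Split this difference into four parts. For each, we bound $\Delta^{-1}\sum_t\mathrm E(\cdot)^2$.

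1. The part $P(X_t=1|V_t,D)-P(X_t=1|V_t)$ contributes $\lesssim\sum_tI(X_t;D|V_t)\le I(X^n,\bar Y^n;D)$, by Eq. (3).
2. The part $\Delta a_t\,(f_{V_t}-\phi(g_{V_t}))$ contributes $\lesssim\Gamma\sum_tI(X_t;Y_t|V_t)\le\Gamma F_n$, by Lemma 2.
3. The part $\Delta a_t\,(\phi(g_{V_t})-\phi(g_{\bar Y^{t-1}}))$ contributes $\lesssim\sum_tI(X^{t-1};Y_t|\bar Y^{t-1})\le F_n$, by Eq. (3).
4. The part $\Delta a_t\,\phi(g_{\bar Y^{t-1}})-r_t$ has modulus $\lesssim|p_t-q_t|$, because $p_t=\Delta e^{-L}g_{\bar Y^{t-1}}$.

Together with Eq. (10), these give $B_n\lesssim\Gamma F_n$. Lemma 1(a) completes the proof. ∎

In particular, $\mathcal F=0$ forces $\mathcal B=0$. In this model a wave never produces a strictly one-way arrow pointing upstream.

## 6 Waves that attain the bound

Let $A_X=\sum_tI(X_t;S^n|V_t)$ and $A_Y=\sum_tI(Y_t;S^n|V_t,X_t)$. These are the shares of the two neurons in what the pair learns about the wave. Since the neurons are independent given the wave,
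$$B_n=I(S^n;X^n)-A_X,\qquad F_n=I(S^n;Y^n)-A_Y,\qquad A_X+A_Y=I(S^n;X^n,Y^n).\tag{11}$$
All blocks constructed below are spaced, and we describe only their active bins.

### 6.1 General neurons

**Theorem 2** *Under Assumptions 1–3, $K_\tau\asymp1+\kappa^2/\Delta$ for every $\tau\ge1$.*

*Proof* The upper bound is Theorem 1. Two waves give the lower bound.

*A repeated bit.* Let $M=\pm1$ be a fair sign, and put $S_t=M$ in $m$ active bins. Either neuron can be thinned as in Section 5.1 to a train that is i.i.d. on these bins given $M$. So the three mutual informations in Eq. (11) tend to $\log2$ as $m\to\infty$. Thus $B_n=A_Y-o(1)$ and $F_n\le A_X$.

By Eq. (3), the active terms of $A_X$ and $A_Y$ are comparable to $\Delta\,\mathrm E\operatorname{Var}(M|V_t)$ and $\Delta\,\mathrm E\operatorname{Var}(M|V_t,X_t)$. These are comparable to each other, because the likelihood ratio of one bin is bounded above and below. Hence $A_X\asymp A_Y\asymp1$, and Lemma 1(b) gives $K_\tau\gtrsim1$.

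*A bit shown to one neuron at a time.* Suppose $\kappa>0$, and let $M\in\{0,1\}$ be fair. Use two stages of $m$ active bins each. If $M=0$, the wave is zero throughout. If $M=1$, its active values are independent signs, biased so that $\mathrm Ef(S_t)=1$ in the first stage and $\mathrm Eg(S_t)=1$ in the second.

Both signs have probability $\gtrsim1$. The second derivatives of $\phi$ and $\phi^{-1}$ have constant sign and modulus $\asymp\kappa$. So when $M=1$, we have $|\mathrm Eg(S_t)-1|\gtrsim\kappa$ in the first stage and $|\mathrm Ef(S_t)-1|\gtrsim\kappa$ in the second.

Apply Chebyshev's inequality to the thinned spike counts. For some $m\asymp1/(\Delta\kappa^2)$, each neuron alone then determines $M$ with error probability at most $1/100$. Fano's inequality gives
$$F_n+B_n=I(X^n;Y^n)\ge H(M)-H(M|X^n)-H(M|Y^n)>1/2.$$

It remains to bound $F_n$. Suppose the first stage ends at time $n_1$. For $t\le n_1$, $X_t$ is independent of $M$ given $V_t$. It is also independent of $Y_{t+1}^{n_1}$ given $(V_t,M,Y_t)$. The second form of Eq. (6) therefore gives
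$$F_{n_1}\le\sum_{t\le n_1}I(X_t;Y_t|V_t,M).$$
For $t>n_1$, $Y_t$ is independent of $(M,X^{t-1})$ given $Y^{t-1}$, so
$$I(X^t;Y_t|Y^{t-1})\le I(X_t;Y_t|V_t,M).$$
As in Eq. (8), each active term is $\lesssim\Delta^2$. Hence $F_n\lesssim m\Delta^2\lesssim\Delta/\kappa^2$, and Lemma 1(b) gives $K_\tau+1\gtrsim\kappa^2/\Delta$. Combining this with $K_\tau\gtrsim1$ proves the theorem. ∎

The second wave works because $X$ alone cannot see the bit in the first stage, and $Y$ alone cannot see it in the second. The downstream neuron therefore learns it first. Hiding the bit requires fluctuations that both neurons share, and these produce the forward flow that remains.

### 6.2 Equal gains

Suppose both neurons are history-free and have the same gain $\beta$. With $u=e^{\beta S_t}$, write the spike probabilities of the slower and faster neurons as $\lambda u$ and $\mu u$. Put $u_*=e^{|\beta|}$ and
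$$\eta\triangleq\frac{\mu\,(1-\lambda u_*)}{\lambda\,(1-\mu u_*)}.$$
This is their largest odds ratio. As $\Delta\to0$, it tends to the ratio $\mu/\lambda$ of firing rates.

**Theorem 3** *Under Assumptions 1–3, history-free neurons with equal gains have $K_\tau=\eta$ for every $\tau\ge1$, whichever neuron is upstream.*

*Proof* We use two comparisons. First, thinning the faster train produces a copy of the slower one. Second, for any variables $U,C$ that are independent of the spikes in bin $t$ given $S_t$,
$$I(U;\text{faster}_t|C)\le\eta\,I(U;\text{slower}_t|C).\tag{12}$$
To see this, let $h$ be the binary entropy. The second derivative of $h(\mu u)$ in $u$ is $-\mu/(u(1-\mu u))$. So $\eta h(\lambda u)-h(\mu u)$ is concave on the range of $u$, and Jensen's inequality gives Eq. (12).

If $X$ is faster, Eq. (12) and then thinning give
$$I(Y^{t-1};X_t|X^{t-1})\le\eta\big[H(Y_t|X^{t-1})-H(Y_t|V_t)\big]\le\eta\big[H(Y_t|Y^{t-1})-H(Y_t|V_t)\big].$$
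If $Y$ is faster, let $X_t'$ be a conditionally independent copy of $X_t$. Then
$$\begin{aligned}I(Y_t;X_{t+1}^n|V_t,X_t)&\le I(Y_t;Y_{t+1}^n|V_t,X_t)\le\eta\,I(X_t';Y_{t+1}^n|V_t,X_t)\\&\le\eta\,I(X_t';X_t,Y_{t+1}^n|V_t)\le\eta\,I(X_t';Y_t^n|V_t),\end{aligned}$$
where the first and last steps use thinning. In both cases, Eqs. (6) and (7) give $B_n\le\eta F_n$. So $K_\tau\le\eta$.

For the converse, restrict the active bins to $u\in\{u_*-\varepsilon,u_*\}$. Uniformly over priors, one bin of the faster neuron carries information
$$(1+O(\varepsilon))\,\frac{\mu\operatorname{Var}(u)}{2u_*(1-\mu u_*)}$$
about $u$, and likewise for the slower neuron with $\lambda$. Observing $X_t$ changes the posterior variance by a factor $1+O(\varepsilon)$. So for every such block, the faster neuron's share in Eq. (11) is $(1+O(\varepsilon))\eta$ times the slower neuron's share. The capacities $c_X,c_Y$ of the two binary-input channels obey the same relation.

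If $Y$ is faster, repeat one fair bit $m$ times. As before, $B_n/F_n\ge A_Y/A_X-o(1)$, and $A_Y/A_X=(1+O(\varepsilon))\eta$.

If $X$ is faster, use the channel coding theorem (Cover and Thomas 2006). It provides codes of length $m$ and logarithmic size $R=(1-o(1))mc_X$ that can be decoded from $X$ with vanishing error. Let the wave be a uniformly chosen codeword. By Fano's inequality, $I(S^n;X^n)$ and $I(S^n;X^n,Y^n)$ are both $(1-o(1))R$. Also $I(S^n;Y^n)\le mc_Y$. Up to errors $O(\varepsilon)+o(1)$, Eq. (11) gives
$$\frac{B_n}R=\frac1{1+\eta},\qquad\frac{F_n}R\le\frac1\eta-\frac1{1+\eta}=\frac1{\eta(1+\eta)}.$$

In both cases, let $m\to\infty$ and then $\varepsilon\to0$, and apply Lemma 1(b). ∎

For such neurons, a flow that exceeds $\eta$ times the opposite flow identifies the direction of the wave. No smaller margin works for all waves.

## 7 Causal conditioning in a network of neurons

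Quinn et al. call an influence direct if it survives causal conditioning on every subset of the other recorded neurons. The guarantees above do not extend to these conditioned rates.

**Theorem 4** *Fix a history-free neuron model satisfying Assumption 3, and any $K>0$. There are a wave and a delay $\tau$ such that the recorded trains $X,W,Y$ of three copies of this neuron, with delays $0,\tau,2\tau$, satisfy*
$$\min\{\mathcal I(Y\to X),\ \mathcal I(Y\to X\|W)\}>K\,\mathcal I(X\to Y\|W).$$

*Proof* Use independent blocks of length $7\tau$ with a uniform random shift, as in Appendix A. Each block draws a fair sign $M$. It contains a weak precursor $S_1=\varepsilon M$ and a main event $S_t=M$ for $3\tau<t\le4\tau$. Elsewhere the wave is zero.

Label the responses to these two events by $(1)$ and $(2)$. They occupy disjoint time windows, in the order
$$X_{(1)},\ W_{(1)},\ Y_{(1)},\ X_{(2)},\ W_{(2)},\ Y_{(2)},$$
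and are independent given $M$. All other bins are independent noise.

Let $e_\tau=H(M|X_{(2)})=H(M|W_{(2)})$, which tends to zero as $\tau\to\infty$. Then
$$7\tau\,\mathcal I(X\to Y\|W)\le I(X_{(1)};Y_{(1)}|W_{(1)})+e_\tau.$$
As in Eq. (8), the first term is $\lesssim\Delta^2\varepsilon^4$. In the other direction,
$$7\tau\,\mathcal I(Y\to X\|W)=I(Y_{(1)};X_{(2)}|X_{(1)},W_{(1)})\ge I(Y_{(1)};M|X_{(1)},W_{(1)})-e_\tau.$$
By Eq. (3), the first term on the right is $\gtrsim\Delta\varepsilon^2$. The same bound holds with $W$ omitted. Choose $\varepsilon$ small, and then $\tau$ large. ∎

By Proposition 1, the pairwise flow from $X$ to $Y$ here is at least the flow from $Y$ to $X$. Yet pruning at a suitable positive threshold deletes the arrow along the wave and keeps the arrow against it.

## 8 Future work

The constants in Theorem 2 have not been optimized, and they deteriorate with strong refractoriness. The wave that attains the term $\kappa^2/\Delta$ fluctuates from bin to bin. For waves confined to the beta band, their correlation time may replace $\Delta$, but we have not proved this. Dispersive waves, synapses between the recorded neurons, and estimation error also lie outside the present analysis.

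## 9 Conclusion

Between unconnected GLM neurons with bounded parameters and nonzero gains, a bounded stationary wave can drive directed information upstream, but only in bounded proportion to the flow downstream. The worst proportion has order $1+(\beta_X-\beta_Y)^2/\Delta$. For history-free neurons with equal gains, it is exactly their largest odds ratio. These guarantees belong to the pairwise measure, and can fail after causal conditioning.

## Appendix A: Proof of Lemma 1

(a) Condition a stationary system on the two spike histories that enter bin 1. The next $n$ bins then form a block. Average $B_n\le KF_n$ over these finitely many histories, divide by $n$, and let $n\to\infty$. This gives
$$I(Y_{<0};X_0|X_{<0})\le K\,I(X_{\le0};Y_0|Y_{<0}).$$
Since $\tau\ge1$, Eq. (5) shows that the left side is at least $\mathcal B$ and the right side is at most $K\mathcal F$.

(b) Concatenate independent copies of $S^n$ and apply a uniform random shift. The resulting wave is stationary. Conditioning on the shift changes a causally conditioned entropy by at most $\log n$ over any horizon, so it leaves the rates unchanged.

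Given the shift, a neuron's output in an inactive bin depends only on its own past and a fresh coin. It receives no flow, and it adds no information to that past. The $\tau$ bins on either side of an active bin are inactive. Thus the flows into bin $t$ in Eq. (5) reduce to $I(X_{\le t};Y_t|Y_{<t})$ and $I(Y_{<t};X_t|X_{<t})$.

Earlier blocks affect each neuron only through its own initial history. Therefore $n\mathcal F$ and $n\mathcal B$ are the averages of $F_n$ and $B_n$ over initial histories, and the claim follows. ∎

## Appendix B: Proof of Lemma 4

Write $C=\mathrm{DTC}(Z^n)$. Let $A$ be a uniformly random subset of $\{1,\dots,n\}$, independent of $Z^n$. Given $(A,Z^n)$, draw $Z'$ from the conditional law of $Z_{A^c}$ given $Z_A$. Independently, draw $Z''$ from the conditional law of $Z_A$ given $Z_{A^c}$. Set $D=(A,Z',Z'')$.

*Information.* For each fixed $A$, the chain rule gives
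$$I(Z_A;Z_{A^c})=H(Z^n)-H(Z_A|Z_{A^c})-H(Z_{A^c}|Z_A)\le C.$$
The two samples are conditionally independent, so
$$I(Z^n;D)\le I(Z^n;Z'|A)+I(Z^n;Z''|A)=2\,I(Z_A;Z_{A^c}|A)\le2C.$$

*Prediction from half of the coordinates.* Let $e(\theta)=\sum_t\mathrm E\,H(Z_t|Z_T)$, where $T$ contains each index other than $t$ independently with probability $\theta$. This function is nonincreasing. Order the coordinates by independent uniform labels and apply the chain rule, to obtain $\int_0^1e(\theta)\,d\theta=H(Z^n)$. Hence
$$C=\int_0^1\big(e(\theta)-e(1)\big)\,d\theta\ge\tfrac12\big(e(1/2)-e(1)\big).$$
Write $\pi_t^T(Z_T)=P(Z_t=1|Z_T)$. Each such probability is an average of $\pi_t$, so it lies in $[\delta_0,\delta]$. For $\theta=1/2$, Eq. (2) now gives
$$\sum_t\mathrm E(\pi_t-\pi_t^T)^2\le4\delta C.\tag{13}$$

*Prediction from $D$.* Put $q_t=\pi_t^{A^c}(Z')$ if $t\in A$, and $q_t=\pi_t^A(Z'')$ otherwise. Fix $A$ with $t\in A$. The vector $(Z_A,Z')$ has the law of $Z^n$. So $q_t-\pi_t^{A\setminus t}$ has the same law as $\pi_t^{A^c}-\pi_t^{A\setminus t}$. The triangle inequality in $L^2$ gives
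$$\|q_t-\pi_t\|\le\|\pi_t^{A^c}-\pi_t\|+2\,\|\pi_t^{A\setminus t}-\pi_t\|.$$
Given $t\in A$, both $A^c$ and $A\setminus t$ are uniform subsets of the other indices. The case $t\notin A$ is symmetric. Square, use $(x+2y)^2\le3x^2+6y^2$, average over $A$, and apply Eq. (13). The total is at most $36\delta C$. ∎
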